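# The exact convergence region and asymptotically optimal parameters of the two-parameter generalized Hermitian and skew-Hermitian splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=G+K+S$, where $G$ and $K$ are Hermitian positive semidefinite, $G+K$ is positive definite and $S$ is skew-Hermitian. Aghazadeh, Khojasteh Salkuyeh and Bastani gave sufficient conditions, independent of $S$, for the convergence of the two-parameter generalized Hermitian and skew-Hermitian splitting (TGHSS) method. We replace them by a condition that is necessary and sufficient for convergence for every complex skew-Hermitian $S$. It can be checked by solving one additional eigenvalue problem, and $G$ and $K$ may be singular and need not commute. We also determine the worst-case spectral radius, whenever it is below one, over all problems with $\ell I\preceq G\preceq LI$ and $G+K\succeq hI$, where $0\le\ell\le h$. As $h/L\to0$, its minimum over the two parameters is
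$$1-(1+o(1))\max\Big\{2\sqrt{\ell/L},\ \tfrac{8\sqrt6}{9}(h/L)^{3/4}\Big\},$$
and explicit parameters attain this asymptotic value.

**Keywords:** TGHSS; GHSS; convergence region; worst-case spectral radius; optimal parameters.

**2010 AMS Subject Classification:** 65F10; 15A42

## 1. Introduction

We are concerned with the iterative solution of
$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1}$$
where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [2] alternates between shifted systems with $H$ and with $S$. Li, Huang and Liu [8] and Yang, An and Wu [10] studied versions with a different shift in each half-step. Benzi's generalized HSS (GHSS) method [3] writes $H=G+K$, with $G$ and $K$ Hermitian positive semidefinite, and moves $K$ into the second half-step.

Aghazadeh, Khojasteh Salkuyeh and Bastani [1] combined these ideas in the TGHSS method, which has two shifts $\alpha$ and $\beta$. Their main result [1, Theorem 2.2] proves convergence when $G$ or $K$ is positive definite and, apart from restrictions at the endpoints,
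$$-2\lambda_n(G)\le\alpha-\beta\le\tfrac12\lambda_n(K).\tag{2}$$
Zeng and Zhang [11] later introduced a preconditioned version. Masoudi and Khojasteh Salkuyeh [9] studied splittings into two positive semidefinite parts with a common shift. They characterized convergence in terms of the eigenvectors of the iteration matrix, and their results show that GHSS converges even if $G$ and $K$ are both singular.

TGHSS is also a linear instance of Peaceman–Rachford splitting with two step sizes; see Dao and Phan [6]. The sharpest results we know in that setting are those of Briceño-Arias and Roldán [4] for convex minimization and of Briceño-Arias, Roldán and Taylor [5] for monotone inclusions. The parameter range in [5] is exact for a class of operators defined by cocoercivity constants. The tight linear rates in [4, 5] require one of the two terms to be strongly monotone. These results use scalar information on each term separately, so they do not reflect the relative position of $G$ and $K$. They give no rate when both matrices are singular.

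In this study we prove the following results.

1. For given $G$ and $K$, we find exactly the parameters for which TGHSS converges for every complex skew-Hermitian $S$ (Theorem 2.2).
2. For the class of problems defined by bounds on $G$ and a lower bound on $H$, we find the exact worst-case spectral radius whenever it is below one (Theorem 2.5).
3. We minimize this radius asymptotically over both parameters (Theorem 2.6). If only $0\preceq G\preceq LI$, $K\succeq0$ and $H\succeq hI$ are known, the worst-case radius of GHSS is $1$ for every shift. The optimal one for TGHSS is $1-(\frac{8\sqrt6}{9}+o(1))(h/L)^{3/4}$ as $h/L\to0$.

Our approach treats $S$ as an unknown perturbation and tests a matrix inequality on a circle. This idea comes from robust control; see, e.g., Hinrichsen and Pritchard [7]. The device of moving a multiple of the identity from one term to the other is also used in [4].

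We write $\|\cdot\|$ for the Euclidean norm, $\rho(X)$ for the spectral radius and $\preceq$, $\prec$ for the Loewner order. If $X$ has real spectrum, $\lambda_1(X)$ and $\lambda_n(X)$ are its largest and smallest eigenvalues. The inner systems are assumed to be solved exactly.

Section 2 contains the convergence theory, Section 3 gives three examples, and Section 4 concludes.

## 2. Convergence of the method

### 2.1 A brief description of the TGHSS method

Throughout, $G\succeq0$, $K\succeq0$ and $H=G+K\succ0$. The TGHSS iteration is
$$\begin{cases}(\alpha I+G)x_{j+\frac12}=(\alpha I-K-S)x_j+b,\\ (\beta I+K+S)x_{j+1}=(\beta I-G)x_{j+\frac12}+b,\end{cases}\qquad j=0,1,\dots.\tag{3}$$
We call a real pair $(\alpha,\beta)$ *admissible* if $\alpha+\beta>0$, $\alpha I+G\succ0$ and $\beta I+K\succ0$. Every pair of positive numbers is admissible. Put
$$\gamma=\frac{\alpha+\beta}2,\qquad\delta=\frac{\alpha-\beta}2,\qquad t(g)=\frac{\beta-g}{\alpha+g},\qquad T_1=t(G).$$
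The iteration matrix is
$$T_{\alpha,\beta}=(\beta I+K+S)^{-1}T_1(\alpha I-K-S),$$
and convergence means $\rho(T_{\alpha,\beta})<1$. For fixed $G$ and $K$, define
$$r(\alpha,\beta)=\sup\{\rho(T_{\alpha,\beta}):S\in\mathbb C^{n\times n},\ S^*=-S\}.$$

For any real $s$, the iteration (3) is unchanged by the substitution
$$(G,K,\alpha,\beta)\mapsto(G+sI,\ K-sI,\ \alpha-s,\ \beta+s).\tag{4}$$
The choice $s=\delta$ makes both parameters equal to $\gamma$. We write $G_\delta=G+\delta I$ and $K_\delta=K-\delta I$.

### 2.2 The exact convergence region

For complex $\lambda$ with $|\lambda|>\|T_1\|$, let
$$\varphi_\lambda(g)=\gamma\,\frac{|\lambda|^2-t(g)^2}{|\lambda+t(g)|^2}-\delta,\qquad\Phi(\lambda)=K+\varphi_\lambda(G).$$
The Hermitian matrix $\Phi(\lambda)$ does not involve $S$. The first lemma shows that it determines $r(\alpha,\beta)$.

**Lemma 2.1.** *Let $(\alpha,\beta)$ be admissible. Then $r(\alpha,\beta)\ge\|T_1\|$, and the following hold for $\tau>\|T_1\|$.*

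(i) *$r(\alpha,\beta)\le\tau$ if and only if $\Phi(\lambda)\succeq0$ for all $|\lambda|=\tau$.*

(ii) *$\rho(T_{\alpha,\beta})<\tau$ for every $S$ if and only if $\Phi(\lambda)\succ0$ for all $|\lambda|=\tau$. In that case $r(\alpha,\beta)<\tau$.*

*Proof.* If $S=\mathrm isI$ and $s\to\infty$, then $T_{\alpha,\beta}\to-T_1$. Hence $r(\alpha,\beta)\ge\|T_1\|$.

Let $|\lambda|>\|T_1\|$. The equation $T_{\alpha,\beta}x=\lambda x$ is equivalent to $(\lambda I+T_1)(\beta I+K+S)x=2\gamma T_1x$, and thus to
$$(Z(\lambda)+S)x=0,\qquad Z(\lambda)=K-\delta I+\gamma(\lambda I-T_1)(\lambda I+T_1)^{-1}.$$
The Hermitian part of $Z(\lambda)$ is $\Phi(\lambda)$. If $\Phi(\lambda)\succ0$, then $\lambda$ is not an eigenvalue for any $S$. If $\Phi(\lambda)$ is singular, then $\lambda$ is an eigenvalue for $S=(Z(\lambda)^*-Z(\lambda))/2$.

As $\lambda\to\infty$, $\Phi(\lambda)$ tends to $\beta I+K\succ0$. So if $\Phi(\lambda)$ is not positive definite, then $\Phi(s\lambda)$ is singular for some $s\ge1$. We may take $s>1$ if $\Phi(\lambda)$ has a negative eigenvalue. This proves necessity in (i) and (ii).

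Conversely, suppose that $\Phi(\lambda)\succeq0$ for $|\lambda|=\tau$, and fix $x\ne0$. The function $x^*\Phi(\lambda)x=\operatorname{Re}x^*Z(\lambda)x$ is harmonic in the variable $1/\lambda$ on the disc $|1/\lambda|\le1/\tau$. It is nonnegative on the boundary and positive at the centre, so it is positive in the interior. Thus $\Phi(\lambda)\succ0$ for $|\lambda|>\tau$, which proves (i).

If $\Phi\succ0$ on the circle $|\lambda|=\tau$, the same holds on a slightly smaller circle. Then (i) gives $r(\alpha,\beta)<\tau$. ∎

We can now state the main theorem.

**Theorem 2.2.** *Let $G,K\succeq0$ and $H=G+K\succ0$. Let $(\alpha,\beta)$ be admissible and $\delta=(\alpha-\beta)/2$.*

(i) *If $\delta<-\lambda_n(G)$, then $\rho(T_{\alpha,\beta})>1$ for some skew-Hermitian $S$.*

(ii) *If $-\lambda_n(G)\le\delta\le\lambda_n(K)$, then TGHSS converges for every skew-Hermitian $S$.*

(iii) *If $\delta>\lambda_n(K)$, the following statements are equivalent:*

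- (a) *TGHSS converges for every skew-Hermitian $S\in\mathbb C^{n\times n}$;*
- (b) *the matrix*
$$C=H^{-1}\big(\alpha\beta I+\delta(K-G)+KG\big)(G+\delta I)$$
*has no eigenvalue in $(-\infty,0]$;*
- (c) *$\alpha\beta>\Theta(\delta)$, where*
$$\Theta(\delta)=\max_{w\ge0}\lambda_1\big(\delta(G-K)-KG-wH(G+\delta I)^{-1}\big).$$

*The matrices in (c) have real spectra, and the maximum is attained. When (a)–(c) hold, $r(\alpha,\beta)<1$.*

*Proof.* (i) Here $t(\lambda_n(G))>1$, so $r(\alpha,\beta)>1$ by Lemma 2.1.

(ii) Here $G_\delta\succeq0$ and $K_\delta\succeq0$. The eigenvalues of $T_1=(\gamma I-G_\delta)(\gamma I+G_\delta)^{-1}$ lie in $(-1,1]$, and $\ker(T_1-I)=\ker G_\delta$.

Suppose that $T_{\alpha,\beta}x=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. Put $y=(\gamma I-K_\delta-S)x$ and $z=(\gamma I+K_\delta+S)x$. Then
$$T_1y=\lambda z,\qquad\|z\|^2=\|y\|^2+4\gamma x^*K_\delta x.$$
Hence $\|y\|\ge\|T_1y\|\ge\|z\|\ge\|y\|$. Equality throughout forces $K_\delta x=0$, $G_\delta y=0$ and $T_1y=y$.

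It follows that $(1+\lambda)Sx=\gamma(1-\lambda)x$. So $\lambda\ne-1$, and $y=(\gamma I-S)x$ is a nonzero multiple of $x$. Therefore $Hx=G_\delta x+K_\delta x=0$, a contradiction.

(iii) Since $\delta>0$, we have $G_\delta\succ0$ and $\|T_1\|<1$. By Lemma 2.1, statement (a) holds exactly when $\Phi(\lambda)\succ0$ on the unit circle, and then $r(\alpha,\beta)<1$.

We have $\Phi(1)=H$. For the other points of the circle, set $w=\gamma^2(1+\operatorname{Re}\lambda)/(1-\operatorname{Re}\lambda)$, which ranges over $[0,\infty)$. Substituting $t(g)=(\gamma-g-\delta)/(\gamma+g+\delta)$ gives
$$\varphi_\lambda(g)=\frac{(\gamma^2+w)(g+\delta)}{(g+\delta)^2+w}-\delta.\tag{5}$$
Thus $\Phi(\lambda)$ equals
$$\Phi_w=K_\delta+(\gamma^2+w)X_w^{-1},\qquad X_w=G_\delta+wG_\delta^{-1}\succ0.$$
Using $\gamma^2=\alpha\beta+\delta^2$ and $G_\delta+K_\delta=H$, we obtain
$$\Phi_wX_w=\alpha\beta I-N_w,\qquad N_w=\delta(G-K)-KG-wHG_\delta^{-1}.\tag{6}$$

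The left-hand side of (6) is similar to $X_w^{1/2}\Phi_wX_w^{1/2}$. Hence $N_w$ has real spectrum, and $\Phi_w\succ0$ if and only if $\alpha\beta>\lambda_1(N_w)$. As $w\to\infty$, $N_w/w$ tends to $-HG_\delta^{-1}$, whose eigenvalues are negative. So the continuous function $\lambda_1(N_w)$ tends to $-\infty$ and attains its maximum. This proves that (a) and (c) are equivalent.

Finally, $\Phi_w\to H\succ0$ as $w\to\infty$. By continuity, $\Phi_w$ is positive definite for all $w\ge0$ if and only if it is nonsingular for all $w\ge0$. By (6), $H^{-1}\Phi_wX_wG_\delta=C+wI$. Hence (a) and (b) are equivalent. ∎

*Remark 1.* Part (ii) already contains the whole range (2). It can also be deduced from (4) and [9, Remark 3.2]; the proof is included for completeness. The essential new statement is (iii), where $K_\delta$ is no longer positive semidefinite. It shows that convergence persists for arbitrarily large $\alpha-\beta$, and it identifies the boundary of the region as the curve $\alpha\beta=\Theta(\delta)$.

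**Corollary 2.3.** *Under the assumptions of Theorem 2.2, suppose that $\delta\ge-\lambda_n(G)$.*

(i) *TGHSS converges for every $S$ if*
$$\alpha\beta>\delta\big(\lambda_1(G)-\lambda_n(K)\big)-\lambda_1(G)\lambda_n(K).\tag{7}$$

(ii) *Suppose that $G$ and $K$ commute, and let $(g_j,k_j)$ be their eigenvalues on a common eigenbasis. Then TGHSS converges for every $S$ if and only if $\alpha\beta>\delta(g_j-k_j)-g_jk_j$ for all $j$.*

*Proof.* We use the identity
$$\alpha\beta-\delta(g-k)+gk=\gamma^2+(k-\delta)(g+\delta).$$
If $\delta\le\lambda_n(K)$, it shows that all the stated inequalities hold, and Theorem 2.2(ii) applies. So let $\delta>k:=\lambda_n(K)$.

(i) The right-hand side of (5) is a convex combination of $g$ and $\gamma^2/(g+\delta)-\delta$. The second term has the positive weight $(g+\delta)^2/((g+\delta)^2+w)$. By (7), $k+\gamma^2/(g+\delta)-\delta>0$ for $0\le g\le\lambda_1(G)$. Since also $k+g\ge0$, we get $\Phi_w\succ0$ for every $w\ge0$.

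(ii) The eigenvalues of $N_w$ are $\delta(g_j-k_j)-g_jk_j-w(g_j+k_j)/(g_j+\delta)$, and each is largest at $w=0$. ∎

*Remark 2.* If $K$ is singular and $\alpha>\beta>0$, then (7) reads $1/\beta-1/\alpha<2/\lambda_1(G)$. This is the range obtained for cocoercive operators in [5, Proposition 3]. Example 1 below shows that the exact region can be much larger, and that the maximum defining $\Theta(\delta)$ need not occur at $w=0$.

### 2.3 The worst-case spectral radius and the optimal parameters

In practice only bounds on the spectra are available. Let $0\le\ell\le h\le L$, with $h>0$ and $\ell<L$. Denote by $\mathcal A(\ell,h,L)$ the class of all triples $(G,K,S)$, of any order, such that
$$\ell I\preceq G\preceq LI,\qquad K\succeq0,\qquad G+K\succeq hI,\qquad S^*=-S.$$
A positive lower bound on $K$ needs no separate treatment. Applying (4) with $s=\lambda_n(K)$ leads to the bounds
$$\ell=\lambda_n(G)+\lambda_n(K),\qquad h=\lambda_n(H),\qquad L=\lambda_1(G)+\lambda_n(K),$$
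which satisfy $\ell\le h\le L$ by Weyl's inequalities.

A pair is admissible for the whole class if $\alpha+\beta>0$, $\alpha>-\ell$ and $\beta>0$. For such pairs define
$$R(\alpha,\beta)=\sup_{\mathcal A(\ell,h,L)}\rho(T_{\alpha,\beta}),\qquad R_*=\inf_{\alpha,\beta}R(\alpha,\beta),\qquad m=\max\{|t(\ell)|,|t(L)|\}.$$
Since $t$ is decreasing, $|t(g)|\le m$ on $[\ell,L]$. The next lemma reduces the problem to the two ends of this interval.

**Lemma 2.4.** *Let $(\alpha,\beta)$ be admissible for the class, $m<|\lambda|=\tau<1$ and $0\le\theta\le1$. If $\varphi_\lambda(g)\ge\theta(g-h)$ for $g=\ell$ and $g=L$, then this inequality holds on all of $[\ell,L]$.*

*Proof.* Write $\varphi=\varphi_\lambda$. If the claim fails, $\varphi(g)-\theta(g-h)$ has a negative minimum at an interior point $g$. At this point
$$\varphi'(g)=\theta,\qquad\varphi(g)<\theta g\le g.\tag{8}$$
Put $t=t(g)$, $\omega=t/\tau$, $c=\operatorname{Re}\lambda/\tau$ and
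$$P=\frac{\varphi(g)+\delta}\gamma=\frac{1-\omega^2}{1+2c\omega+\omega^2},\qquad Q=\frac{g+\delta}\gamma=\frac{1-t}{1+t}.$$
By (8), $0<P<Q$, and in particular $t\neq0$.

Let $E=(1+\omega^2)/(1-\omega^2)$. Differentiation gives $dP/d\omega=-P(E-P)/\omega$ and $dt/dg=-(1+t)^2/(2\gamma)$. Hence
$$\varphi'(g)=q(P),\qquad q(s)=\frac{(1+t)^2}{2t}\,s(E-s).$$
If $E$ is replaced by the smaller number $(1+t^2)/(1-t^2)$, the value of $q(Q)$ becomes exactly $1$. Therefore $q(Q)\ge1$ when $t>0$, and $q(Q)\le1$ when $t<0$.

Suppose that $t>0$. Then $q$ is concave, and $P_0\le P<Q$ with $P_0=(1-\omega)/(1+\omega)$. Moreover,
$$q(P_0)=\frac{(1+\tau\omega)^2}{\tau(1+\omega)^2}>1,$$
because $1+\tau\omega-\sqrt\tau(1+\omega)=(1-\sqrt\tau)(1-\sqrt\tau\,\omega)>0$. Thus $q(P)>1\ge\theta$, contrary to (8).

Suppose that $t<0$, so that $g>\beta$. Then $q$ is convex, and it is negative on $(0,1]$. If $P\le1$, then $q(P)<0\le\theta$. If $1<P<Q$, convexity, (8) and $\beta>0$ give
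$$q(P)<\frac{P-1}{Q-1}=\frac{\varphi(g)-\beta}{g-\beta}<\frac{\theta g-\beta}{g-\beta}\le\theta.$$
Both cases contradict (8). ∎

**Theorem 2.5.** *Let $(\alpha,\beta)$ be admissible for $\mathcal A(\ell,h,L)$. Then $R(\alpha,\beta)\ge m$. For $m<\tau<1$, put*
$$p=\frac{h-\ell}{L-\ell},\qquad\xi=\frac{\tau-t(\ell)}{\tau+t(\ell)},\qquad\zeta=\frac{\tau+t(L)}{\tau-t(L)}.$$
*Then $R(\alpha,\beta)\le\tau$ if and only if*
$$\min\{\zeta,1/\zeta\}\ge\frac\delta\gamma,\qquad\min\{\xi,1/\xi\}\ge\frac{\delta-h+\ell}\gamma,\tag{9}$$
*and*
$$\frac{(1-p)\,\xi}{1-v+v\xi^2}+\frac{p\,\zeta}{v+(1-v)\zeta^2}\ge\frac\delta\gamma\qquad\text{for all }v\in[0,1].\tag{10}$$

After clearing denominators, (10) is an inequality of degree at most two in $v$. Whenever $R(\alpha,\beta)<1$, it equals the infimum of the $\tau\in(m,1)$ that satisfy (9) and (10).

*Proof.* The class contains the scalar pairs $(G,K)=(L,0)$ and $(\ell,h-\ell)$. Hence $R(\alpha,\beta)\ge m$ by Lemma 2.1.

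For $|\lambda|=\tau$, let $v=(1-\operatorname{Re}\lambda/\tau)/2$. Then $|\lambda+t|^2=(1-v)(\tau+t)^2+v(\tau-t)^2$ for real $t$, and so
$$\varphi_\lambda(\ell)=\frac{\gamma\xi}{1-v+v\xi^2}-\delta,\qquad\varphi_\lambda(L)=\frac{\gamma\zeta}{v+(1-v)\zeta^2}-\delta.$$
Thus (9) and (10) say that, for all $|\lambda|=\tau$,
$$\varphi_\lambda(L)\ge0,\qquad\varphi_\lambda(\ell)+h-\ell\ge0,\qquad(1-p)\varphi_\lambda(\ell)+p\,\varphi_\lambda(L)\ge0.\tag{11}$$

*Necessity.* Lemma 2.1(i), applied to the two scalar pairs, gives the first two inequalities in (11). If $p=1$, the third coincides with the first. Otherwise choose $p'\in(p,1)$ and set
$$G=\operatorname{diag}(\ell,L),\qquad x=(\sqrt{1-p'},\sqrt{p'})^T,\qquad K=\nu(I-xx^*).$$
Since $x^*Gx>h$, we have $G+K\succeq hI$ for sufficiently large $\nu$. Lemma 2.1(i) now gives
$$0\le x^*\Phi(\lambda)x=(1-p')\varphi_\lambda(\ell)+p'\varphi_\lambda(L).$$
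Letting $p'\downarrow p$ yields the third inequality.

*Sufficiency.* Fix $\lambda$ with $|\lambda|=\tau$. If $\varphi_\lambda(\ell)\ge0$, take $\theta=0$. Otherwise (11) implies $h>\ell$, and we take $\theta=-\varphi_\lambda(\ell)/(h-\ell)\in(0,1]$.

In both cases (11) gives $\varphi_\lambda(g)\ge\theta(g-h)$ at $g=\ell$ and $g=L$. By Lemma 2.4, every member of the class satisfies
$$\Phi(\lambda)\succeq K+\theta(G-hI)=(1-\theta)K+\theta(H-hI)\succeq0.$$
Lemma 2.1(i) completes the proof. ∎

In [1, Corollary 2.3], an upper bound for the spectral radius is minimized in one parameter while the other is held fixed. We now treat the exact worst-case radius and vary both parameters.

**Theorem 2.6.** *Consider the class $\mathcal A(\ell,h,L)$, and let $\eta=h/L$.*

(i) *Put*
$$d=\sqrt{\frac{2\sqrt\eta-\eta}3},\qquad\varepsilon=\frac{2d^3}{1+d^2},\qquad\alpha=L\,\frac{d+\varepsilon}{1-d},\qquad\beta=L\,\frac{d+\varepsilon}{1+d}.\tag{12}$$
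*Then*
$$R(\alpha,\beta)=\frac{1-\varepsilon}{1+\varepsilon}\le1-\tfrac25\,\eta^{3/4}.$$

(ii) *As $\eta\to0$, uniformly in $\ell\in[0,h]$,*
$$1-R_*=(1+o(1))\max\Big\{2\sqrt{\ell/L},\ \frac{8\sqrt6}9\,\eta^{3/4}\Big\}.\tag{13}$$
*This asymptotic value is attained by $\alpha=\beta=\sqrt{\ell L}$ if $\ell/L\ge\frac{32}{27}\eta^{3/2}$, and by (12) otherwise.*

*Proof.* By scaling, assume that $L=1$ and $h=\eta$. For $\tau\in(0,1)$ write $\tau=(1-\varepsilon)/(1+\varepsilon)$, and put
$$a_1=\frac{\ell+\delta}\gamma,\qquad a_2=\frac\gamma{1+\delta}.$$
Then $t(\ell)=(1-a_1)/(1+a_1)$ and $t(1)=-(1-a_2)/(1+a_2)$. The condition $m<\tau$ means that $a_1,a_2\in(\varepsilon,1/\varepsilon)$, and in that case
$$\xi=\frac{a_1-\varepsilon}{1-a_1\varepsilon},\qquad\zeta=\frac{a_2-\varepsilon}{1-a_2\varepsilon}.\tag{14}$$

(i) The class is largest when $\ell=0$, so it suffices to prove the upper bound in that case. Then $p=\eta$. We have $0<\varepsilon<d$ and $d^2\le1/3$. From (12),
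$$\gamma=\frac{d(1+3d^2)}{1-d^4},\qquad\frac\delta\gamma=a_1=d,\qquad a_2=\frac{d+\varepsilon}{1+d\varepsilon}.$$
Hence $m<\tau$, and (14) gives $\zeta=d$ and $\xi=d/(1+2d^2)$.

The first inequality in (9) holds with equality. The second says that $\gamma(d-\xi)\le\eta$. Since $\sqrt\eta=1-\sqrt{1-3d^2}\ge\frac32d^2(1+\frac34d^2)$, it follows from
$$\gamma(d-\xi)=\frac{2d^4(1+3d^2)}{(1-d^4)(1+2d^2)}\le\frac94d^4(1+d^2)\le\eta.$$

To verify (10), put $Y=v+(1-v)d^2\in(0,1]$. Since $\xi\le d$,
$$\frac1{1-v+v\xi^2}\ge1+v(1-\xi^2)\ge1+Y-d^2.$$
Using $d=\xi(1+2d^2)$, the left-hand side of (10) minus $d$ is therefore at least
$$(1-\eta)\xi(Y-3d^2)+\eta d\Big(\frac1Y-1\Big)\ge(1-\eta)\xi\Big(Y+\frac\eta Y-\eta-3d^2\Big).$$
This is nonnegative, because $Y+\eta/Y\ge2\sqrt\eta=\eta+3d^2$. Thus $R(\alpha,\beta)\le\tau$.

The scalar problem $G=1$, $K=S=0$ belongs to the class for every $\ell$. Its spectral radius is $|t(1)|\alpha/\beta=\tau$, so $R(\alpha,\beta)=\tau$. Finally,
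$$1-\tau=\frac{4d^3}{1+d^2+2d^3},\tag{15}$$
and $\sqrt\eta/3\le d^2\le1/3$ gives $1-\tau\ge\frac25\eta^{3/4}$.

(ii) As $\eta\to0$, the quantity (15) is asymptotic to $\frac{8\sqrt6}9\eta^{3/4}$. If $\ell>0$ and $\alpha=\beta=\sqrt\ell$, then $\delta=0$, and Theorem 2.5 gives $R=m=(1-\sqrt\ell)/(1+\sqrt\ell)$. These two choices prove "$\ge$" in (13). The two terms in the maximum are equal when $\ell=\frac{32}{27}\eta^{3/2}$.

For the reverse inequality, let $(\alpha,\beta)$ be any admissible pair, and suppose that $R(\alpha,\beta)<\tau<1$. Since $1-\tau\le2\varepsilon$, it is enough to prove
$$\varepsilon\le(1+o(1))\max\{\sqrt\ell,\ c_0\eta^{3/4}\},\qquad c_0=\frac{4\sqrt6}9>1.\tag{16}$$
Every $o(1)$ below is bounded in absolute value by a function of $\eta$ alone that tends to zero. We may assume that
$$\varepsilon>\sqrt\ell,\qquad\varepsilon>\eta^{3/4}.$$

*Step 1: the size of the parameters.* From $m<\tau$ we get $\ell<\varepsilon^2<a_1a_2=(\ell+\delta)/(1+\delta)$. Hence $\delta>0$, that is, $\alpha>\beta$.

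The scalar problems $G=g$, $K=S=0$, with $g\in\{\eta,1\}$, give
$$\frac{|1-g/\beta|}{1+g/\alpha}<\tau.$$
For $g=\eta$ this implies $1-\eta/\beta<\tau(1+\eta/\beta)$, so $\beta<\eta/\varepsilon<\eta^{1/4}$. For $g=1$ it implies $\alpha(1-2\beta)<\beta$. Consequently
$$\gamma\le(1+o(1))\,\eta/\varepsilon,\qquad\gamma=o(1).\tag{17}$$
By (9) and (14), for small $\eta$,
$$\frac\delta\gamma\le\zeta<a_2<\gamma,\qquad\varepsilon<\gamma,\qquad a_1=\frac\delta\gamma+\frac\ell\gamma<\zeta+\varepsilon<2\gamma.\tag{18}$$

*Step 2: a consequence of (10).* By (14), $\xi\le a_1-\varepsilon(1-a_1^2)$. Also $p\le\eta$. For $0\le v\le\sqrt\eta$, inequality (10) gives
$$\frac\delta\gamma\le\xi+\frac{a_1v}{1-v}+\frac{\eta\zeta}{(1-v)(v+\zeta^2)}.$$
Since $a_1-\delta/\gamma=\ell/\gamma$ and $a_1=o(1)$, we obtain
$$\varepsilon\le(1+o(1))\Big(\frac\ell\gamma+a_1v+\frac{\eta\zeta}{v+\zeta^2}\Big).\tag{19}$$

*Step 3: the case $\gamma\le\eta^{3/8}$.* Take $v=\sqrt\eta$. By (18), the last two terms in (19) add up to at most $3\gamma\sqrt\eta\le3\eta^{1/8}\varepsilon$. Hence
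$$\varepsilon\le(1+o(1))\,\ell/\gamma\le(1+o(1))\,\ell/\varepsilon,$$
and (16) follows.

*Step 4: the case $\gamma>\eta^{3/8}$.* By (17), $\varepsilon/\gamma\le(1+o(1))\eta/\gamma^2=o(1)$. It follows that $\ell/\gamma<\varepsilon^2/\gamma=o(\varepsilon)$. By (14) and (18), we also have $\zeta=(1+o(1))\gamma$ and $a_1\le(1+o(1))\zeta$. So (19) becomes
$$\varepsilon\le(1+o(1))\Big(\zeta v+\frac{\eta\zeta}{v+\zeta^2}\Big).$$
If $\zeta^2>\sqrt\eta$, take $v=0$. The expression in parentheses is then $\eta/\zeta<\eta^{3/4}$.

If $\zeta^2\le\sqrt\eta$, take $v=\sqrt\eta-\zeta^2$. The expression is then $2\zeta\sqrt\eta-\zeta^3$. Its maximum over $\zeta>0$ occurs at $\zeta^2=\frac23\sqrt\eta$ and equals $c_0\eta^{3/4}$. This proves (16). ∎

*Remark 3.* The first term in (13) corresponds to the classical factor $(\sqrt L-\sqrt\ell)/(\sqrt L+\sqrt\ell)$ of [2], which also appears as a special case in [4]. The second term shows what the extra parameter gains. If $\ell=0$ and $\alpha=\beta$, then $t(0)=1$ and $R(\alpha,\alpha)=1$. So GHSS has no uniform rate on this class, whereas TGHSS does.

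The product-of-norms estimate used in [1] cannot detect this gain. When $G$ and $K$ are singular and $S=0$, its two factors are at least $\beta/\alpha$ and $\alpha/\beta$.

*Remark 4.* The exponent $3/4$ does not depend on allowing $K$ to be large. Let $\ell=0$ and $\eta<1/2$, and add the restriction $K\preceq LI$. The pair
$$G=\operatorname{diag}(0,L),\qquad K=L(I-xx^*),\qquad x=(\sqrt{1-2\eta},\sqrt{2\eta})^T,$$
belongs to the smaller class, since $\lambda_n(H)=L(1-\sqrt{1-2\eta})\ge h$.

If the worst-case radius on the smaller class is below $\tau<1$, this pair gives $m<\tau$ and (10) with $p=2\eta$. The proof of (16) otherwise uses only scalar problems with $K=0$, so it applies with $2\eta$ in place of $\eta$. The optimal radius therefore remains at a distance of order $\eta^{3/4}$ from $1$.

*Remark 5.* The necessity statements in Theorem 2.2 allow complex $S$. If $S$ is restricted to real matrices of the same order, the conditions remain sufficient, but we do not claim necessity. Theorems 2.5 and 2.6 hold unchanged for real problems, because a complex problem of order $n$ has a real form of order $2n$ with the same bounds and the same spectral radius.

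## 3. Illustrative examples

All values in this section are obtained from closed formulas.

**Example 1 (a noncommuting pair).** Let
$$G=\begin{bmatrix}0&0\\0&24\end{bmatrix},\qquad K=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\alpha-\beta=2,\qquad\beta>0.$$
Both matrices are singular, so [1, Theorem 2.2] does not apply. The scalar condition (7) requires $\alpha\beta>24$. With $s=\alpha\beta$, formula (5) gives
$$(1+w)(625+w)\det\Phi_w=24w^2+(50s-576)w+25(s^2+2s-24).$$
The discriminant is $100s^2-62400s+624^2$. For $s>0$, the polynomial has no nonnegative root exactly when
$$s>\Theta(1)=312\Big(1-\frac{2\sqrt6}5\Big)\approx6.30.$$
For instance, $(\alpha,\beta)=(4,2)$ gives convergence for every $S$, although it violates (7).

Testing only $w=0$ would give the incorrect threshold $s>4$. The pair $(7/2,3/2)$ passes that test, but it fails to give convergence for some $S$.

**Example 2 (image restoration).** The second splitting in [1, Section 3.1] is
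$$G=\mu^2I,\qquad K=\operatorname{diag}\big((1-\mu^2)I,\ 0\big),\qquad0<\mu<1.$$
By Theorem 2.2(i) and Corollary 2.3(ii), positive parameters give convergence for every $S$ if and only if
$$\beta\le\alpha+2\mu^2\qquad\text{and}\qquad2\alpha\beta>(\alpha-\beta)\mu^2.$$
The five experimentally chosen pairs for this splitting in [1, Table 1] all have $\alpha>\beta$. Since $K$ is singular, none is covered by [1, Theorem 2.2]. Among them, the smallest value of $2\alpha\beta/(\alpha-\beta)$ is $0.476$, attained at $(0.34,0.14)$. Thus all five give convergence whenever $\mu^2<0.476$.

**Example 3 (the parameters (12)).** Let $\ell=0$, $L=1$ and $h=(1-\sqrt{0.97})^2\approx2.28\times10^{-4}$. Then $d=0.1$, and (12) gives
$$\alpha\approx0.1133,\qquad\beta\approx0.0927,\qquad R(\alpha,\beta)=\frac{252}{253}.$$
Here $1-R\approx3.95\times10^{-3}$, while the leading term in (13) is about $4.05\times10^{-3}$. The worst-case radius of GHSS on the same class is $1$.

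## 4. Conclusion

For given positive semidefinite $G$ and $K$ with positive definite sum, we have determined all admissible parameters for which TGHSS converges for every complex skew-Hermitian part. We have also found the exact worst-case spectral radius under spectral bounds on $G$ and $H$, whenever it is below one, together with asymptotically optimal parameters. When $G$ and $K$ may both be singular, the second parameter yields a uniform rate with the sharp exponent $3/4$.

These results concern the stationary iteration (3) with fixed real parameters. For one particular $S$, the convergence region may be larger and other parameters may be faster.
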